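# Generalization Bounds for Knowledge Graph Representation Learning via Greedy Rounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Lee, Hwang, and Whang derived PAC-Bayesian generalization bounds for ReED, an encoder-decoder framework that includes many knowledge graph representation learning methods. In this paper, we give a short counting proof of their bounds. We round each weight matrix by greedily subtracting rank-one matrices from a fixed finite set, and take a union bound over the rounded models. The argument treats both decoders at once, and its only external input is Serfling's inequality for a single sample mean. It also improves the constants and removes a logarithmic factor. Like the original proof, it needs the graph diffusion matrices to be fixed before the training set is drawn. We show that the bounds are false in general without this condition, and that they remain true without it for one-hot entity features.

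## 1. Introduction

A knowledge graph stores facts as triplets, such as (`Danube`, `Flows_Through`, `Budapest`). To recover missing facts, knowledge graph representation learning (KGRL) methods assign vectors to entities and relations and use them to classify triplets as true or false. A generalization bound limits how much worse such a classifier can be on all triplets than on the training triplets.

Lee, Hwang, and Whang [13] introduced the Relation-aware Encoder-Decoder (ReED) framework and gave a generalization bound for each of its two decoders (their Theorems 4.4 and 4.5). Their proof follows Neyshabur et al. [15] and Liao et al. [14]. It derandomizes the transductive PAC-Bayesian inequality of Bégin et al. [5] by conditioning the posterior, and unrolls recursions for four norms. It then applies a tail bound for Gaussian matrices and tunes the prior over a grid. We know of no other proof of these theorems.

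In this paper, we prove them by rounding and counting. The closest earlier argument is the compression proof of Arora et al. [2] for feedforward networks, which we compare with ours in Section 5. Our contributions are as follows:

- We prove one bound for both decoders (Theorem 4.3). It implies the explicit inequalities of [13], with smaller constants and without their factor $\ln(4N_{\mathbf w}d)$. The whole proof is in Appendices A and B.
- We replace the prior, the posterior, and the random matrix estimate with a greedy rounding step in the style of Frieze and Kannan [7]. We replace the four recursions with one product rule.
- We examine a condition that [13] uses without listing it: the diffusion matrices must not depend on the training set. A counterexample shows that it cannot be dropped in general (Proposition 4.5). We remove it when $d\ge|\mathcal V|$ (Theorem 4.6). The main proof uses neither of these two results.

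## 2. Triplet Classification on a Finite Knowledge Graph

Let $\mathcal V$ and $\mathcal R$ be finite sets of entities and relations, with feature matrices $X_{\rm ent}\in\mathbb R^{|\mathcal V|\times d_0}$ and $X_{\rm rel}\in\mathbb R^{|\mathcal R|\times d'_0}$. The full triplet set $\mathcal E\subseteq\mathcal V\times\mathcal R\times\mathcal V$ has $n$ elements, each with a fixed label $y_{hrt}\in\{0,1\}$. The training set $\widehat{\mathcal E}\subseteq\mathcal E$ has $m$ elements. A triplet classifier $f$ gives each triplet a score $f(h,r,t)[j]$ for each label $j\in\{0,1\}$.

**Notation.** Vectors are rows, and $M[v]$ is the row of $M$ indexed by $v$. We write $\|\cdot\|_2$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|M\|_\infty$ for the largest absolute row sum. For a classifier, $\|f\|_\infty$ is the largest absolute value of a score. An *$\varepsilon$-cover* of a class $\mathcal C$ is a set of classifiers that contains, for each $f\in\mathcal C$, some $g$ with $\|f-g\|_\infty\le\varepsilon$.

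## 3. The ReED Framework

We recall the model of [13].

### 3.1. Relation-Aware Message-Passing (RAMP) Encoder

**Definition 3.1 (RAMP Encoder).** Let $H^{(0)}=X_{\rm ent}$ and $R^{(0)}=X_{\rm rel}$. For $l=1,\dots,L$, let $R^{(l)}=R^{(l-1)}U_0^{(l)}$ and

$$
H^{(l)}[v]=\phi\Bigg(H^{(l-1)}[v]W_0^{(l)}+\rho\bigg(\sum_{r\in\mathcal R}\sum_{u\in\mathcal V}S_r^{(l)}[v,u]\Big(\psi\big(H^{(l-1)}[u]\big)W_r^{(l)}+\psi\big(R^{(l-1)}[r]\big)U_r^{(l)}\Big)\bigg)\Bigg).
$$

Here $H^{(l)}$ has $d_l$ columns and $R^{(l)}$ has $d'_l$ columns. The $W$'s and $U$'s are learnable, $\phi,\rho,\psi$ are activation functions, and the $S_r^{(l)}\in\mathbb R^{|\mathcal V|\times|\mathcal V|}$ are graph diffusion matrices.

As in [13, Appendix D], $\psi$ acts separately on the entity and relation parts of a message. The case $L=0$ is allowed.

### 3.2. Triplet Classification Decoders

**Definition 3.2 (Decoders).** The translational distance (TD) decoder is

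$$
f_{\mathbf w}(h,r,t)[j]=-\big\|H^{(L)}[h]\,\overline W_r^{\langle j\rangle}+R^{(L)}[r]\,\overline U_r^{\langle j\rangle}-H^{(L)}[t]\,V_r^{\langle j\rangle}\big\|_2,
$$

where the three learnable matrices have $d_{L+1}$ columns. The semantic matching (SM) decoder is

$$
f_{\mathbf w}(h,r,t)[j]=H^{(L)}[h]\,\overline U_r^{\langle j\rangle}\,H^{(L)}[t]^\top,
$$

where $\overline U_r^{\langle j\rangle}\in\mathbb R^{d_L\times d_L}$ is learnable.

The parameter $\mathbf w$ is the list of all learnable matrices. Let $N_{\mathbf w}$ be their number and $s(\mathbf w)$ their largest Frobenius norm. Let $d$ be the largest of the dimensions $d_l,d'_l$ in the model.

## 4. Generalization Bounds for ReED

Fix $\gamma>0$ and $\delta\in(0,1)$. Throughout, $\widehat{\mathcal E}$ is a uniformly random $m$-element subset of $\mathcal E$, and

$$
\Delta(x)=\sqrt{\frac{n-m+1}{2mn}\Big(x+\ln\frac1\delta\Big)}.
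$$

### 4.1. Transductive Counting Approach for Triplet Classifiers

**Definition 4.1 (Margin Loss).** The margin of $f$ at $(h,r,t)\in\mathcal E$ is $f(h,r,t)[y_{hrt}]-f(h,r,t)[1-y_{hrt}]$. For $\alpha\ge0$ and $\mathcal Z\subseteq\mathcal E$, the loss $\mathcal L_{\alpha,\mathcal Z}(f)$ is the fraction of $\mathcal Z$ on which the margin is at most $\alpha$.

We want to bound the classification loss $\mathcal L_{0,\mathcal E}$ in terms of the empirical loss $\mathcal L_{\gamma,\widehat{\mathcal E}}$. A standard union bound, given in Appendix A, reduces this to counting.

**Theorem 4.2 (Transductive Counting Bound).** *Let $(\mathcal C_B)_{B\ge0}$ be an increasing family of classes of classifiers that does not depend on $\widehat{\mathcal E}$, with $\|f\|_\infty\le B$ for $f\in\mathcal C_B$. Let $K\ge0$, and suppose that for every integer $q\ge1$, the class $\mathcal C_{q\gamma}$ has a $\gamma/4$-cover of size at most $e^{Kq^2}$. Then, with probability at least $1-\delta$, for all $B\ge0$ and $f\in\mathcal C_B$,*

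$$
\mathcal L_{0,\mathcal E}(f)\le\mathcal L_{\gamma,\widehat{\mathcal E}}(f)+\Delta\big(4(K+1)B^2/\gamma^2\big).
$$

### 4.2. Bounds for the Two Decoders

We use the following assumptions.

- **A.1** The activations $\phi,\rho,\psi$ vanish at zero and have Euclidean Lipschitz constants $C_\phi,C_\rho,C_\psi$.
- **A.2** We have $\|S_r^{(l)}\|_\infty\le k_r$ for all $r$ and $l$, where $k_r$ does not depend on $\widehat{\mathcal E}$.
- **A.3** The matrices $S_r^{(l)}$, and hence the map $\mathbf w\mapsto f_{\mathbf w}$, are fixed before $\widehat{\mathcal E}$ is drawn.

The first two are explicit in [13]. The third is implicit in its proof, as Section 4.3 explains. Following [13], put

$$
\kappa=C_\phi C_\rho C_\psi\sum_{r\in\mathcal R}k_r,\qquad \tau=C_\phi+\kappa,\qquad \eta_l=\tau^l\|X_{\rm ent}\|_2+\kappa\|X_{\rm rel}\|_2\sum_{i=0}^{l-1}\tau^i .
$$

Each decoder has a coefficient $a$ and a degree $p$:

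| Decoder | $a$ | $p$ | $N_{\mathbf w}$ |
|---|---|---|---|
| TD | $\zeta_L=2\eta_L+\lVert X_{\rm rel}\rVert_2$ | $L+1$ | $2\lvert\mathcal R\rvert L+6\lvert\mathcal R\rvert+2L$ |
| SM | $\eta_L^2$ | $2L+1$ | $2\lvert\mathcal R\rvert L+2\lvert\mathcal R\rvert+2L$ |

The complexity term for either decoder is

$$
Q(\mathbf w)=\frac{N_{\mathbf w}\,d\,p^2a^2\,s(\mathbf w)^{2p}}{\gamma^2}.
$$

**Theorem 4.3 (Generalization Bound for ReED).** *Assume A.1–A.3. For any $L\ge0$ and either decoder, with probability at least $1-\delta$, every $\mathbf w$ satisfies*

$$
\mathcal L_{0,\mathcal E}(f_{\mathbf w})\le\mathcal L_{\gamma,\widehat{\mathcal E}}(f_{\mathbf w})+\Delta\big(1804\,Q(\mathbf w)\big).
$$

The proof, in Appendix B, rests on two facts. Moving weights of norm at most $s$ by $\varepsilon$ in spectral norm moves the scores by at most $a((s+\varepsilon)^p-s^p)$. A matrix of Frobenius norm at most $s$ can be rounded, with spectral error at most $\varepsilon$, to one of at most $e^{18ds^2/\varepsilon^2}$ fixed matrices. These facts supply the covers for Theorem 4.2.

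To compare with [13], we rewrite the bound with the factor $1-m/n$ used there.

**Corollary 4.4 (The Bounds of Lee, Hwang, and Whang).** *Assume A.1–A.3 and $20\le m\le n-20$. With probability at least $1-\delta$, every $\mathbf w$ satisfies*

$$
\mathcal L_{0,\mathcal E}(f_{\mathbf w})\le\mathcal L_{\gamma,\widehat{\mathcal E}}(f_{\mathbf w})+\sqrt{\frac{1-m/n}{2m}\Big[1900\,Q(\mathbf w)+2+\ln\frac1\delta\Big]}.
$$

The two proofs in [13, Appendix D] end with this inequality, but with the bracket replaced by

$$
32e^6\,Q(\mathbf w)\ln(4N_{\mathbf w}d)+\ln\frac{4\theta|C|}{\delta},\qquad \theta=3\sqrt{m(1-m/n)}\,\ln m,
$$

where $|C|$ is the size of their grid of priors. Our bracket is smaller, since $32e^6>12000$ and $\theta>28$.

Theorems 4.4 and 4.5 of [13] abbreviate these inequalities in $\mathcal O$-notation, writing $L^2s^{2p-2}$ for $p^2s^{2p}$. That notation absorbs a factor $s^2$, and at $L=0$ the factor $L^2$ must be read as $1$. Corollary 4.4 implies both the explicit inequalities and, under the same convention, their abbreviations.

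### 4.3. Diffusion Matrices Built from the Training Triplets

In [13], the diffusion matrices are described as those of the training graph. For example, the sum aggregator has $S_r^{(l)}[t,h]=1$ if $(h,r,t)$ is a true training triplet, and $S_r^{(l)}[t,h]=0$ otherwise. However, the inequality of [5] used in their proof concerns classifiers fixed before sampling. A fixed prior on $\mathbf w$ does not give a fixed prior on classifiers if the map $\mathbf w\mapsto f_{\mathbf w}$ changes with the sample. Their proof therefore needs A.3, and no proof can dispense with it in general.

**Proposition 4.5 (Failure without A.3).** *For either decoder and every even $n\ge40$, there is an instance with $m=n/2$, $L=d=|\mathcal R|=1$, $a\le9$, and the sum aggregator of the training graph, in which one fixed $\mathbf w$ with $s(\mathbf w)=1$ satisfies*

$$
\mathcal L_{1/2,\widehat{\mathcal E}}(f_{\mathbf w})=0\quad\text{and}\quad\mathcal L_{0,\mathcal E}(f_{\mathbf w})=\tfrac12
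$$

*for every training set.*

For fixed $\delta$, the bounds of [13] would limit this gap to $\mathcal O(\sqrt{(\ln n)/n})$. A valid bound is restored by using the number of entities in place of the dimension.

**Theorem 4.6 (Generalization Bound without A.3).** *Assume A.1 and A.2, and let the diffusion matrices depend arbitrarily on $\widehat{\mathcal E}$. For either decoder, with probability at least $1-\delta$, every $\mathbf w$ satisfies*

$$
\mathcal L_{0,\mathcal E}(f_{\mathbf w})\le\mathcal L_{\gamma,\widehat{\mathcal E}}(f_{\mathbf w})+\Delta\Big(C_0\,|\mathcal R||\mathcal V|\ln(2|\mathcal V|)\,\frac{a^2s(\mathbf w)^{2p}}{\gamma^2}\Big),
$$

*where $C_0$ is an absolute constant.*

Since $N_{\mathbf w}\ge2|\mathcal R|$, this gives the bounds of [13], up to an absolute constant, whenever $d\ge|\mathcal V|$. That includes one-hot entity features, the setting of their Corollary 4.6 and their main experiments. Appendix C proves both results of this subsection.

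## 5. Related Work and Discussion

Arora et al. [2] recover the feedforward bound of [15], up to logarithmic factors, by discarding small singular values, discretizing the remaining factors, and counting. We follow their plan of compressing each matrix in spectral norm. Our greedy step performs the truncation and the discretization together, so there is no second precision to choose and no logarithmic loss. Garg et al. [8] cover the weights of graph networks in Frobenius norm, at a cost of order $d^2$ per matrix. Shamir [17] has recently obtained width-independent bounds for feedforward networks by randomized compression, with sample complexity quartic in the inverse accuracy.

The individual tools we use are classical. The order of the covering number in Lemma B.2 is known from the entropy numbers of Schatten classes [9]. Our direct proof of it adapts the decreasing Frobenius norm argument of Frieze and Kannan [7]. Margin bounds from uniform covers appear in Bartlett [4], and Derbeko et al. [6] combine Serfling's inequality with a union bound for transduction. The estimates in Lemma B.1 are those of [13]; we reprove them by the method of majorants. The observation that very small weights make the bound trivial is also used in [13–15].

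Proposition 4.5 is an instance of target-edge leakage, a recognized problem in link prediction [19]. Theorem 4.6 uses short sketches of distances and inner products, in the tradition of [1, 11, 12]. Its rounding scheme is the dithered quantization of Gaussian projections studied by Jacques [10].

## 6. Conclusion and Future Work

The generalization bounds for ReED follow from a product rule, greedy rounding, and a union bound. When the diffusion matrices are built from the training triplets, the bounds hold for $d\ge|\mathcal V|$ but can fail for small $d$. It would be useful to know when removing each target triplet from its own message-passing graph yields a bound that does not grow with $|\mathcal V|$.

## Appendix A. Proof of Theorem 4.2

**Lemma A.1 (Serfling [16]; see also [3, Theorem 2.4]).** *For a fixed set $\mathcal A\subseteq\mathcal E$ and $\varepsilon>0$,*

$$
\mathbb P\bigg(\frac{|\mathcal A|}{n}-\frac{|\mathcal A\cap\widehat{\mathcal E}|}{m}>\varepsilon\bigg)\le\exp\Big(-\frac{2mn\,\varepsilon^2}{n-m+1}\Big).
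$$

For $\varepsilon=\Delta(x)$, the right side equals $\delta e^{-x}$.

*Proof of Theorem 4.2.* Fix the covers $\mathcal F_q$ of $\mathcal C_{q\gamma}$. By Lemma A.1 and a union bound, the inequality

$$
\mathcal L_{\gamma/2,\mathcal E}(g)\le\mathcal L_{\gamma/2,\widehat{\mathcal E}}(g)+\Delta\big((K+1)q^2\big)
$$

holds for all $q\ge1$ and $g\in\mathcal F_q$, except with probability at most $\delta\sum_{q\ge1}e^{-q^2}<\delta$. Suppose it holds, and let $f\in\mathcal C_B$.

If $B\le\gamma/2$, every margin of $f$ is at most $\gamma$. Then $\mathcal L_{\gamma,\widehat{\mathcal E}}(f)=1$, and we are done.

Otherwise, $q=\lceil B/\gamma\rceil\le2B/\gamma$. Choose $g\in\mathcal F_q$ with $\|f-g\|_\infty\le\gamma/4$. The margins of $f$ and $g$ differ by at most $\gamma/2$, so

$$
\mathcal L_{0,\mathcal E}(f)\le\mathcal L_{\gamma/2,\mathcal E}(g)\le\mathcal L_{\gamma/2,\widehat{\mathcal E}}(g)+\Delta\big((K+1)q^2\big)\le\mathcal L_{\gamma,\widehat{\mathcal E}}(f)+\Delta\big(4(K+1)B^2/\gamma^2\big).\qquad\blacksquare
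$$

## Appendix B. Proofs of Theorem 4.3 and Corollary 4.4

### Perturbation bound of ReED

**Lemma B.1.** *Fix activations and diffusion matrices satisfying A.1 and A.2. Suppose each matrix $W$ of $\mathbf w$ and its counterpart $W'$ in $\mathbf w'$ satisfy $\|W\|_2\le s$ and $\|W'-W\|_2\le\varepsilon$. Then*

$$
\|f_{\mathbf w}\|_\infty\le as^p\qquad\text{and}\qquad\|f_{\mathbf w'}-f_{\mathbf w}\|_\infty\le a\big((s+\varepsilon)^p-s^p\big).
$$

*Proof.* Put $\bar s=s+\varepsilon$. Say that a quantity with value $x$ under $\mathbf w$ and $x'$ under $\mathbf w'$ has *type* $(c,i)$ if

$$
\|x\|_2\le cs^i\qquad\text{and}\qquad\|x'-x\|_2\le c(\bar s^i-s^i).
$$

Weight matrices have type $(1,1)$. Adding quantities of the same degree $i$ adds their coefficients $c$. Applying a $C$-Lipschitz map that vanishes at zero multiplies $c$ by $C$. Finally, if $x$ and $z$ have types $(b,i)$ and $(c,j)$, then $xz$ has type $(bc,i+j)$. Indeed, $\|z'\|_2\le c\bar s^j$, so

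$$
\|x'z'-xz\|_2\le\|x'-x\|_2\|z'\|_2+\|x\|_2\|z'-z\|_2\le bc\big[(\bar s^i-s^i)\bar s^j+s^i(\bar s^j-s^j)\big]=bc(\bar s^{i+j}-s^{i+j}).
$$

By the product rule, the rows of $R^{(l)}$ have type $(\|X_{\rm rel}\|_2,l)$. The rows of $H^{(l)}$ have type $(\eta_l,l)$, by induction on $l$. This is clear for $l=0$. For $l\ge1$, applying the three rules to Definition 3.1 gives degree $l$ and coefficient

$$
C_\phi\Big(\eta_{l-1}+C_\rho\sum_{r}k_rC_\psi\big(\eta_{l-1}+\|X_{\rm rel}\|_2\big)\Big)=\tau\eta_{l-1}+\kappa\|X_{\rm rel}\|_2=\eta_l .
$$

The map $x\mapsto-\|x\|_2$ is $1$-Lipschitz, so a TD score has type $(2\eta_L+\|X_{\rm rel}\|_2,L+1)$. An SM score has type $(\eta_L^2,2L+1)$. In both cases the type is $(a,p)$. $\blacksquare$

### Greedy rounding of a weight matrix

**Lemma B.2.** *Let $s,\varepsilon>0$ and $b,c\le d$. There is a set of at most $e^{18ds^2/\varepsilon^2}$ matrices such that every $W\in\mathbb R^{b\times c}$ with $\|W\|_F\le s$ is within spectral distance $\varepsilon$ of one of them.*

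*Proof.* In the unit ball of $\mathbb R^b$, take a maximal set $\mathcal N_b\ni0$ with pairwise distances greater than $1/4$. The balls of radius $1/8$ around its points are disjoint and lie in the ball of radius $9/8$, so $|\mathcal N_b|\le9^d$. Define $\mathcal N_c$ likewise.

By maximality, the top singular vectors of any $A\in\mathbb R^{b\times c}$ lie within $1/4$ of some $u\in\mathcal N_b$ and $v\in\mathcal N_c$. Substituting these one at a time gives $uAv^\top\ge(1-\frac14-\frac14)\|A\|_2$. If $\|A\|_2>\varepsilon$, it follows that

$$
\Big\|A-\frac\varepsilon2u^\top v\Big\|_F^2\le\|A\|_F^2-\varepsilon\,uAv^\top+\frac{\varepsilon^2}4<\|A\|_F^2-\frac{\varepsilon^2}4 .
$$

Start with $A=W$ and repeat this subtraction until $\|A\|_2\le\varepsilon$. This takes at most $T=\lfloor4s^2/\varepsilon^2\rfloor$ steps. After padding with zero terms, $W$ is therefore within $\varepsilon$ of a sum of $T$ matrices $\frac\varepsilon2u^\top v$ with $(u,v)\in\mathcal N_b\times\mathcal N_c$. There are at most $81^{dT}\le e^{18ds^2/\varepsilon^2}$ such sums. $\blacksquare$

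### Generalization bound of ReED

*Proof of Theorem 4.3.* Let $\mathcal C_B=\{f_{\mathbf w}:a\,s(\mathbf w)^p\le B\}$. These classes are fixed by A.3, and their scores are bounded by $B$ by Lemma B.1. We may assume $a>0$, since otherwise all scores vanish and the empirical loss is $1$.

Given an integer $q\ge1$, define $s$ by $as^p=q\gamma$, and put $\varepsilon=s/(5pq)$. For $\mathbf w$ with $s(\mathbf w)\le s$, round each matrix by Lemma B.2 to obtain $\mathbf w'$. Lemma B.1 gives

$$
\|f_{\mathbf w'}-f_{\mathbf w}\|_\infty\le q\gamma\Big(\big(1+\tfrac1{5pq}\big)^p-1\Big)\le q\gamma\big(e^{1/(5q)}-1\big)\le\frac\gamma4,
$$

because $e^x-1\le5x/4$ on $[0,1/5]$. There are at most $\exp(450N_{\mathbf w}dp^2q^2)$ possible $\mathbf w'$. Hence Theorem 4.2 applies with $K=450N_{\mathbf w}dp^2$. Take $B=a\,s(\mathbf w)^p$ and use $4(K+1)\le1804N_{\mathbf w}dp^2$. $\blacksquare$

*Proof of Corollary 4.4.* If $\ln(1/\delta)\le2(n-m)$, the claim follows from Theorem 4.3 and

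$$
\Big(1+\frac1{n-m}\Big)\Big(1804\,Q(\mathbf w)+\ln\frac1\delta\Big)\le1900\,Q(\mathbf w)+2+\ln\frac1\delta .
$$

Otherwise, the square root in the corollary exceeds $(n-m)/n$. The claim then holds for every training set, since only $n-m$ triplets lie outside it. $\blacksquare$

## Appendix C. Proofs of Proposition 4.5 and Theorem 4.6

*Proof of Proposition 4.5.* Let $\mathcal V=\{0,\dots,n\}$, $\mathcal R=\{r\}$, and $\mathcal E=\{(0,r,i):1\le i\le n\}$, with every triplet true. Use identity activations and set all dimensions to one. Let $X_{\rm ent}$ be the indicator of entity $0$, and let $X_{\rm rel}=1$. The sum aggregator has $k_r=1$. Thus $\eta_1=3$, and $a$ is $7$ for TD and $9$ for SM.

Set $W_0^{(1)}=W_r^{(1)}=1$ and $U_0^{(1)}=U_r^{(1)}=0$. Then $H^{(1)}[0]=1$ and $H^{(1)}[i]=b_i$, where $b_i$ is the indicator of $(0,r,i)\in\widehat{\mathcal E}$.

For TD, set $\overline W_r^{\langle1\rangle}=V_r^{\langle1\rangle}=V_r^{\langle0\rangle}=1$ and the other decoder weights to zero. The margin at $(0,r,i)$ is $2b_i-1$. For SM, set $\overline U_r^{\langle1\rangle}=1$ and $\overline U_r^{\langle0\rangle}=0$. The margin is $b_i$. In both cases, the margin is $1$ on the training set and at most $0$ on the other half of $\mathcal E$. $\blacksquare$

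For Theorem 4.6, we use the following form of Bernstein's inequality [18, Section 2.8]. There is an absolute $c_0>0$ such that, if $\mathbb E e^{|Z|/10}\le2$ and $0<\varepsilon\le1$, the average of $M$ independent copies of $Z$ differs from $\mathbb EZ$ by more than $\varepsilon$ with probability at most $2e^{-c_0M\varepsilon^2}$.

*Proof of Theorem 4.6.* Again assume $a>0$. Let $\mathcal C_B$ contain the classifiers $f_{\mathbf w}$ with $a\,s(\mathbf w)^p\le B$ for *all* diffusion matrices satisfying A.2. These classes do not depend on $\widehat{\mathcal E}$, and their scores are bounded by $B$.

Fix $q$, define $s$ by $as^p=q\gamma$, and fix $f\in\mathcal C_{q\gamma}$ and a pair $(r,j)$. The proof of Lemma B.1 bounds the rows of $H^{(L)}$ by $\eta_Ls^L$ and those of $R^{(L)}$ by $\|X_{\rm rel}\|_2s^L$. Hence there are vectors $x_h,z_t$ of norm at most one such that, for all $h,t\in\mathcal V$,

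$$
\frac{f(h,r,t)[j]}{q\gamma}=
\begin{cases}
-\|x_h-z_t\|_2&\text{(TD)},\\
\langle x_h,z_t\rangle&\text{(SM)}.
\end{cases}
$$

Let $g$ be a standard Gaussian vector. Let $u,u'$ be uniform on $[0,1]$ and independent of $g$, taken equal for TD and independent for SM. Define

$$
\xi_h=\lfloor\langle g,x_h\rangle+u\rfloor,\qquad \chi_t=\lfloor\langle g,z_t\rangle+u'\rfloor,\qquad
Z_{ht}=\begin{cases}
-\sqrt{\pi/2}\,|\xi_h-\chi_t|&\text{(TD)},\\
\xi_h\chi_t&\text{(SM)}.
\end{cases}
$$

For real $b,c$ we have $\mathbb E\lfloor b+u\rfloor=b$, and so, by monotonicity, $\mathbb E|\lfloor b+u\rfloor-\lfloor c+u\rfloor|=|b-c|$. Averaging first over $u,u'$ and then over $g$ gives $\mathbb EZ_{ht}=f(h,r,t)[j]/(q\gamma)$. Moreover,

$$
|Z_{ht}|\le4+\langle g,x_h\rangle^2+\langle g,z_t\rangle^2,
$$

so Cauchy–Schwarz gives $\mathbb Ee^{|Z_{ht}|/10}\le e^{2/5}(3/5)^{-1/2}<2$.

Take $M=\lceil16c_0^{-1}q^2\ln(8|\mathcal V|^2)\rceil$ independent copies of $(g,u,u')$. By Bernstein's inequality, with probability at least $3/4$, all $|\mathcal V|^2$ averages of the $Z_{ht}$ are within $1/(4q)$ of their means. These averages are determined by the $D=2|\mathcal V|M$ sampled integers $\xi_h,\chi_t$, each of expected absolute value at most $2$. By Markov's inequality, their absolute values sum to at most $4D$ with probability at least $1/2$. Some outcome has both properties.

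The scores for $(r,j)$ are therefore determined to within $\gamma/4$ by a vector in $\mathbb Z^D$ of $\ell_1$-norm at most $4D$. The number of such vectors is at most

$$
2^{4D}\sum_{v\in\mathbb Z^D}2^{-\|v\|_1}=48^D.
$$

Choosing one vector for each pair $(r,j)$ gives a $\gamma/4$-cover of $\mathcal C_{q\gamma}$ of size at most $48^{2|\mathcal R|D}$. Theorem 4.2 now applies with $K$ an absolute constant times $|\mathcal R||\mathcal V|\ln(2|\mathcal V|)$. $\blacksquare$
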